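\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Maximum Distance Bound\\ in Local Gaussian Process Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Gaussian process approximation emulates a large computer experiment by predicting from a small, greedily chosen subset of its runs. The maximum distance bound of \citet{sung} shortens the greedy search by certifying that distant candidates can lower the predictive variance only slightly. Its existing proof derives a closed form for the reduction in variance, which is a ratio, and then controls the numerator and the denominator. In this paper, the bound is proved with the same constant by writing one prediction error in two ways. Neither an update formula nor the predictive variance at the candidate is needed, and the argument carries over to batches of candidates. Two examples show that the bound can be nearly attained and that a sign condition, used tacitly in the original proof, cannot be dropped.
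\end{abstract}

\section{Introduction}

Computer simulations are often too slow to run at every input of interest, so a statistical emulator is fitted to the available runs and used in their place. Gaussian process (GP) models are a standard choice \citep{sacks}, but fitting one to $N$ runs takes on the order of $N^3$ operations. \citet{ga} avoid this cost by predicting at each location from a small sub-design, grown one point at a time so as to lower the predictive variance as much as possible.

Each greedy step compares nearly $N$ candidates, and several remedies have been proposed. \citet{gnw} move the comparison to graphics hardware, and \citet{gh} replace it with a heuristic search along rays. \citet{sung} keep the search exact. Their main result, Theorem 1 of that paper, gives an explicit distance beyond which a candidate cannot reduce the variance by more than a prescribed amount.

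Their proof, the only one we are aware of, has two parts. First, a partitioned matrix is inverted to express the reduction in variance as a ratio. Second, the numerator is bounded above, the denominator is bounded below, and the resulting rational inequality is solved for the distance. The denominator is the predictive variance at the candidate, and its lower bound is usable only where it is positive. The first part can be shortened with the orthogonal decomposition in the supplement of \citet[SM\S4]{ga}, but the ratio and the second part remain.

In this paper, the bound is proved without forming the ratio. One prediction error is split into uncorrelated parts in two ways, which expresses the reduction in variance as a gain minus a cost. The Cauchy--Schwarz inequality then compares the two.

The ingredients are classical. Orthogonality of prediction errors is textbook material \citep{stein}. \citet{emery} and \citet{cg} express the reduction in variance through the weights given to the new observations, and identity \eqref{eq:identity} below is a relative of their formulas in which conditional variances do not appear. The estimate \eqref{eq:weight} is of the kind applied to the numerator by \citet{sung} and to posterior covariances by \citet[Theorem 3.3]{cai}, although here it is applied to the updated weights. None of these results is assumed.

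Notation is fixed in Section \ref{sec:prelim}, and the bound and its batch version are stated in Section \ref{sec:bound}. Section \ref{sec:examples} gives two examples and Section \ref{sec:discussion} concludes. All proofs are in the Appendices. References to numbered items in \citet{sung} follow the arXiv version.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian Process Model}

Let $Y$ be a GP on a set $\Omega$ with covariance $\sigma^2\Phi$. Here $\Phi$ is a positive-definite correlation function, meaning that $\Phi(v,v)=1$ and that the correlation matrix of any finite set of distinct points is positive definite. Predictive variances do not depend on the mean and are proportional to $\sigma^2$, so the mean is taken to be zero and $\sigma^2=1$.

Fix a prediction location $x$. For a design $X_n$ of distinct points with responses $Y_n$, the prediction weights and the prediction error are
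\[
w_n=\Phi(X_n,X_n)^{-1}\Phi(X_n,x),\qquad e_n=Y(x)-w_n^TY_n .
\]
The definition of $w_n$ says that $\Cov(Y_n,e_n)=0$. Hence
\[
\Var(e_n)=\Cov(Y(x),e_n)=1-\Phi(x,X_n)\Phi(X_n,X_n)^{-1}\Phi(X_n,x),
\]
which is the predictive variance $V_n(x)$. In short,
\begin{equation}\label{eq:orth}
e_n \text{ has variance } V_n(x) \text{ and is uncorrelated with } Y_n .
\end{equation}
This is the only property of GP prediction that will be used.

\subsection{Local Gaussian Process Approximation}

At stage $j$ of the greedy search, the sub-design is $X_j=\{x_1,\ldots,x_j\}$. A candidate $u\notin X_j$ is judged by its \emph{reduction in variance}
\[
R(u)=V_j(x)-V_{j+1}(x),\qquad\text{where } X_{j+1}=X_j\cup\{u\}.
\]
This is the quantity called $R(x_{j+1})$ by \citet{sung}. Its closed form is not needed for the bound, but is recovered in Appendix \ref{app:closed}. Throughout, write
\[
K=\Phi(X_j,X_j),\qquad w=K^{-1}\Phi(X_j,x),\qquad A=1+\sqrt j\,\|w\|_2,
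\]
and let $\lambda_{\min}$ be the smallest eigenvalue of $K$.

\section{Distance Bounds for Local Gaussian Process Search}\label{sec:bound}

\subsection{Maximum Distance Bound}

Adding a candidate changes the predictor in two ways. The new response receives a weight $t$, and the weights of the old responses move from $w$ to some vector $b$. It turns out that the reduction in variance is exactly
\begin{equation}\label{eq:identity}
R(u)=t^2-(w-b)^TK(w-b).
\end{equation}
The first term is the gain from the new response, and the second is the cost of moving the old weights away from their previous optimum. For a weakly correlated candidate, $t$ can be large only if $b$ is far from $w$, and then the cost absorbs the gain. The following theorem makes this precise. Its proof, including that of \eqref{eq:identity}, is in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a positive-definite correlation function on $\Omega$, let $\delta>0$, and define $\rho>0$ by
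\begin{equation}\label{eq:rho}
\rho^2\left(\frac{A^2}{\delta}+\frac{j}{\lambda_{\min}}\right)=1 .
\end{equation}
Then $R(u)\le\delta$ whenever
\begin{equation}\label{eq:corr}
|\Phi(v,u)|\le\rho\quad\text{for all } v\in\{x\}\cup X_j .
\end{equation}
In particular, let $\Omega\subseteq\mathbb R^d$ and $\Phi(v,v')=\phi(\|\Theta(v-v')\|_2)$ for a matrix $\Theta$ and a strictly decreasing, nonnegative function $\phi$. Put $d_{\min}(u)=\min_{v\in\{x\}\cup X_j}\|\Theta(v-u)\|_2$. Then $R(u)\le\delta$ whenever
\begin{equation}\label{eq:dist}
d_{\min}(u)\ge\phi^{-1}\left(\sqrt{\frac{\delta}{\bigl(1+\sqrt j\,\|K^{-1}\Phi(X_j,x)\|_2\bigr)^2+j\delta/\lambda_{\min}}}\right).
\end{equation}
\end{theorem}

The second statement is Theorem 1 of \citet{sung}, with the same radius and with no need for $\Omega$ to be compact. Their statement does not mention the sign of $\phi$, but their proof uses nonnegativity when it passes from $\Phi(x_i,u)\le\phi(d_{\min}(u))$ to a bound on $\|\Phi(X_j,u)\|_2$. Section \ref{sec:negative} shows that the statement is false without it.

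Nonnegativity is automatic when the kernel is positive definite on all of $\mathbb R^d$, as the Gaussian, power exponential and Mat\'ern kernels are. Indeed, suppose $\phi(s)<0$ and choose $n$ points at mutual $\Theta$-distances of at least $s$. The sum of their responses would have variance at most $n+n(n-1)\phi(s)$, which is negative for large $n$.

\subsection{Several Candidates at a Time}

In their discussion, \citet{sung} indicate that the bound should extend to pairs of candidates, without giving a radius. Since the present proof uses no update formula, it applies to a batch of any size. For a set $U$ of $m$ distinct points outside $X_j$, let $R(U)=V_j(x)-V_{j+m}(x)$, where $X_{j+m}=X_j\cup U$. The next result is proved in Appendix \ref{app:batch}.

\begin{theorem}\label{thm:batch}
Let $\Phi$, $\delta$ and $\rho$ be as in the first statement of Theorem \ref{thm:main}, and let $\nu$ be the smallest eigenvalue of $\Phi(U,U)$. Then $R(U)\le\delta$ whenever
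\[
|\Phi(v,u)|\le\rho\sqrt{\nu/m}\quad\text{for all } u\in U \text{ and } v\in\{x\}\cup X_j .
\]
\end{theorem}

For the radial kernels of Theorem \ref{thm:main}, it therefore suffices that $d_{\min}(u)\ge\phi^{-1}(\rho\sqrt{\nu/m})$ for each $u\in U$. When $m=1$, this is \eqref{eq:dist}.

\section{Examples}\label{sec:examples}

Both examples have $d=j=1$ and $\Theta=1$, so that $K=\lambda_{\min}=1$.

\subsection{A Gaussian correlation}

Let $\phi(s)=\exp(-s^2)$, and take $x=0$, $x_1=2h$ and $u=h$ for some $h>0$. With $q=\exp(-h^2)$, the old weight is $w=q^4$. The new weights solve $b+qt=q^4$ and $qb+t=q$, so $b=-q^2$ and $t=q(1+q^2)$. By \eqref{eq:identity},
\[
R(u)=q^2(1+q^2)^2(1-q^2).
\]
The smallest $\delta$ for which \eqref{eq:dist} holds is $\delta=q^2(1+q^4)^2/(1-q^2)$. Thus $R(u)/\delta=\tanh^2(2h^2)$, which is about $0.93$ at $h=1$ and tends to $1$ as $h$ grows.

\subsection{A correlation that changes sign}\label{sec:negative}

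Let $\phi(s)=1-s$ on the compact set $\Omega=\{0,1,7/4\}$, and take $x=0$, $x_1=1$ and $u=7/4$. In this order, the correlation matrix is
\[
\begin{pmatrix}1&0&-3/4\\ 0&1&1/4\\ -3/4&1/4&1\end{pmatrix}.
\]
Its leading minors are $1$, $1$ and $3/8$, so the kernel is positive definite. Here $w=0$, and $\delta=1/15$ gives $\rho=1/4$. Condition \eqref{eq:dist} holds because $d_{\min}(u)=3/4=\phi^{-1}(1/4)$. However, the new weights are $b=1/5$ and $t=-4/5$, so $R(u)=3/5>\delta$. The candidate is informative through its negative correlation with $Y(x)$, which \eqref{eq:corr} detects and \eqref{eq:dist} does not.

\section{Conclusion and Discussion}\label{sec:discussion}

The maximum distance bound follows from the orthogonality of prediction errors and the Cauchy--Schwarz inequality. The partitioned inverse, the closed form for $R(u)$, and the lower bound on the predictive variance at the candidate all drop out of the argument. In their place is one decomposition, read once for variances and once for covariances.

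The proof uses $A$ only as an upper bound for $1+\|w\|_1$. Both theorems therefore remain true with $A=1+\|w\|_1$ in \eqref{eq:rho}, which gives a radius $\phi^{-1}(\rho)$ that is never larger. The dependence on $\lambda_{\min}$ is unchanged, so the radius can still be conservative for an ill-conditioned sub-design. The feature approximation method of \citet{sung} is a separate proposal and has not been considered here.

\section{Appendices}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Write the predictor based on $X_{j+1}$ as $b^TY_j+tY(u)$, and let $r=\|w-b\|_2$. The error left when its last term is omitted can be written in two ways:
\begin{equation}\label{eq:twoways}
e_{j+1}+tY(u)\;=\;Y(x)-b^TY_j\;=\;e_j+(w-b)^TY_j .
\end{equation}
By \eqref{eq:orth}, the two terms on the left are uncorrelated, and so are the two on the right. Taking variances gives $V_{j+1}(x)+t^2=V_j(x)+(w-b)^TK(w-b)$. This is \eqref{eq:identity}, and it implies
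\[
R(u)\le t^2-\lambda_{\min}r^2 .
\]
Taking covariances with $Y(u)$ in the first equality of \eqref{eq:twoways} gives $t=\Phi(x,u)-b^T\Phi(X_j,u)$. By \eqref{eq:corr} and $\|b\|_1\le\|w\|_1+\sqrt j\,r$,
\begin{equation}\label{eq:weight}
|t|\le\rho\,(1+\|b\|_1)\le\rho\,(A+\sqrt j\,r).
\end{equation}
The Cauchy--Schwarz inequality in $\mathbb R^2$ and \eqref{eq:rho} give
\begin{equation}\label{eq:cs}
\rho^2(A+\sqrt j\,r)^2\le\rho^2\left(\frac{A^2}{\delta}+\frac{j}{\lambda_{\min}}\right)(\delta+\lambda_{\min}r^2)=\delta+\lambda_{\min}r^2 .
\end{equation}
Hence $R(u)\le\delta$. Finally, \eqref{eq:dist} reads $d_{\min}(u)\ge\phi^{-1}(\rho)$, which implies \eqref{eq:corr} because $\phi$ is decreasing and nonnegative. \qed

\subsection{Proof of Theorem \ref{thm:batch}}\label{app:batch}

Let $L=\Phi(U,U)$, write the predictor based on $X_{j+m}$ as $b^TY_j+t^TY(U)$ with $t\in\mathbb R^m$, and again let $r=\|w-b\|_2$. Equation \eqref{eq:twoways} holds with $e_{j+m}+t^TY(U)$ on the left. Taking variances, and then covariances with $Y(U)$, gives
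\[
R(U)\le t^TLt-\lambda_{\min}r^2,\qquad Lt=\Phi(U,x)-\Phi(U,X_j)\,b .
\]
As in \eqref{eq:weight}, each of the $m$ entries of $Lt$ is at most $\rho\sqrt{\nu/m}\,(A+\sqrt j\,r)$ in absolute value. Therefore
\[
t^TLt\le\|Lt\|_2^2/\nu\le\rho^2(A+\sqrt j\,r)^2,
\]
and \eqref{eq:cs} gives $R(U)\le\delta$. \qed

\subsection{Closed Form for the Reduction in Variance}\label{app:closed}

This calculation is not used above. It confirms that $R(u)$ agrees with the formula in Proposition 1 of \citet{sung}. Let $k=\Phi(X_j,u)$, and let $s=1-k^TK^{-1}k>0$ be the predictive variance at $u$. Taking covariances with $Y_j$ in \eqref{eq:twoways} gives $tk=K(w-b)$. Substituting $w-b=tK^{-1}k$ into \eqref{eq:identity} and into $t=\Phi(x,u)-b^Tk$ yields $R(u)=t^2s$ and $ts=\Phi(x,u)-w^Tk$. Hence
\[
R(u)=\frac{\bigl(\Phi(x,u)-k^TK^{-1}\Phi(X_j,x)\bigr)^2}{1-k^TK^{-1}k}.
\]

\end{document}
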